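\documentclass[fleqn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\cp}{Cap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}[1]{$\langle\mathbf{#1}\rangle$}

\begin{document}

\title{Detection of objects in dependent noise and the capacity of percolation clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The percolation method for object detection rests on the exponential decay of subcritical cluster sizes, which fails under long-range dependence. We prove that the \emph{capacity} of a cluster has an exponential tail for every Gaussian noise whose covariance lies below a regular profile $k$, however slowly $k$ tends to zero. If $\int_0^\infty k=\infty$, the rate at threshold $\theta$ is at least $(\theta-\theta_*)^2/2$, where $\theta_*$ is the critical threshold. This rate is exact for a wide class of stationary fields, including the Gaussian free field on $\Z^3$. For this class we also answer the lattice version of a question of Muirhead and Severo on cluster radii. The proof uses Gaussian isoperimetry and no decomposition of the field. As a consequence, in strongly dependent planar noise, thresholding followed by a cluster search is minimax optimal with the exact constant.
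\end{abstract}

\noindent\textbf{Keywords:} image analysis, signal detection, percolation, long-range dependence, capacity.

\section{Introduction}

In this paper we determine how unlikely a large cluster is in a thresholded picture of dependent Gaussian noise.

The question comes from the detection method of \citet{LW}. They threshold a noisy image and report an object if a large black cluster appears. The method is fast and needs no assumption on the boundary of the object. Its false detections are controlled by the theorem of \citet{AN}: for independent pixels, the size of a subcritical cluster has an exponential tail. Remark 4 of \citet{LW} suggests that dependent noise can be treated too. Under long-range dependence, however, the size has no exponential tail. One needs another measure of a cluster, and one needs its rate of decay in order to calibrate the test.

The right measure is capacity. For the Gaussian free field on $\Z^d$, \citet{PS} proved by a multiscale coarse graining that the capacity of a finite cluster has an exponential tail. They left the rate open. For the free field on a cable graph, special identities give the law of the capacity explicitly \citep{DPR}.

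Exact rates are known for the \emph{radius} of a cluster. They are due to \citet{GRS} for the free field on $\Z^3$, and to \citet{MS} for smooth isotropic fields with regularly varying covariance. These proofs decompose the field into a local and a global part, as does the recent study of disconnection by \citet{CMN}. In their Question 1.7, \citet{MS} ask whether regular variation is needed. They predict that the exact formula for the radius holds whenever the covariance is not integrable along a line, and that the decay is exponential otherwise.

We prove the exponential tail of the capacity from an upper bound on the covariance alone. The noise need not be stationary or Markov, no decomposition is assumed, and the correlations may vanish arbitrarily slowly. When the covariance is not integrable along a line, we obtain the rate $(\theta-\theta_*)^2/2$. Under a mild decay condition this rate is exact for stationary, positively correlated noise, and both predictions of Muirhead and Severo hold for such noise on the lattice. We do not treat supercritical thresholds, continuous fields, or lower bounds for covariances that change sign.

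The idea is to study a \emph{typical} picture. We show that in a typical subcritical picture, the white pixels of every large connected set through a given point carry a fixed share of its capacity. In the non-integrable case they carry almost all of it. To turn the set black, one has to raise the noise on all these pixels, and Gaussian isoperimetry converts this cost into a probability. No counting of cluster shapes is involved.

For independent noise, \citet{AG} found the largest cluster test to be suboptimal for thick objects. Our results show that in strongly dependent noise a percolation test is optimal, provided that clusters are measured by capacity.

Section \ref{S2} lists the assumptions. Section \ref{S3} contains the model and elementary facts about capacity. The main results, Theorems \ref{T1} and \ref{T2}, are in Section \ref{S4}. Section \ref{S5} applies them to detection, and Section \ref{S6} contains the proofs of the theorems.

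\section{Basic framework}\label{S2}

Pixels are sites of $\Z^d$, $d\ge2$. Paths and connected sets refer to nearest neighbours. We write $|\cdot|$ for the Euclidean norm, $B(x,r)=\{y\in\Z^d:|y-x|\le r\}$, and $I_D=\{0,\dots,D\}\times\{0\}^{d-1}$. The letters $c,C$ denote positive constants that may change from line to line.

Dependence is described by a \emph{profile} $k$.

\begin{itemize}
\item[\as{A1}] The function $k:[0,\infty)\to(0,\infty)$ is continuous, nonincreasing and tends to $0$. For some $b\ge1$, we have $k(\lambda r)\ge\lambda^{-b}k(r)$ for all $\lambda\ge1$, $r\ge0$.
\item[\as{A2}] The noise $(\varphi_x)_{x\in\Z^d}$ is a centred Gaussian field with bounded variances, and $\Cov(\varphi_x,\varphi_y)\le(1+o(1))\,k(|x-y|)$ uniformly as $|x-y|\to\infty$.
\end{itemize}

These two assumptions hold throughout. For lower bounds we add a third.

\begin{itemize}
\item[\as{A3}] The noise is stationary, its covariance $K(x)=\Cov(\varphi_0,\varphi_x)$ is positive, $K(x)/k(|x|)\to1$, and $k(r)=O((\log r)^{-3})$.
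\end{itemize}

\begin{remark}
Assumption \as{A1} allows powers of $1+r$ and iterated logarithms. More generally, the local exponent $-rk'(r)/k(r)$ may oscillate freely in $[0,b]$. Independent noise satisfies \as{A2} for every profile. The free field on $\Z^d$, $d\ge3$, satisfies \as{A3} with $k(r)=c_d(1+r)^{2-d}$.
\end{remark}

Put
\[
s(r)=\int_0^r k(y)\,dy,\qquad \omega(r)=r/s(r).
\]
The function $s$ is concave, and $\omega$ is nondecreasing and unbounded. We will use the inequality
\begin{equation}\label{klow}
k(r)\ge c\,\omega(r)^{-b-1}.
\end{equation}
To see it, let $y=s(r)/(2k(0))$. Then $s(r)\le k(0)y+rk(y)$ gives $k(y)\ge s(r)/(2r)$, while $k(r)\ge(y/r)^bk(y)$.

\section{Statistical model and capacity}\label{S3}

On the screen $\{1,\dots,N\}^d$ we observe
\[
Y_x=Im_x+\varphi_x .
\]
Under $H_0$ the true image satisfies $Im\le0$. Under $H_1$ we have $Im\ge1$ on an unknown connected set $O$, the object. Nothing is assumed outside $O$, so its edges may be blurred.

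\begin{definition}
Let $F\ge0$ be a nonincreasing function on $[0,\infty)$, and $\nu$ a finitely supported measure on $\R^d$. The \emph{potential} and the \emph{energy} of $\nu$ are
\[
F\nu(z)=\sum_yF(|z-y|)\nu(y),\qquad \En_F(\nu)=\sum_z\nu(z)F\nu(z).
\]
For positive $F$, the \emph{capacity} of a finite set $S$ is $\cp_F(S)=1/\min\En_F(\nu)$, where $\nu$ ranges over probability measures on $S$. A minimizer is an \emph{equilibrium measure}. The empty set has capacity $0$, and for infinite sets we take the supremum over finite subsets. We write $\cp=\cp_k$. On $\Z^d$, we define $\cp_K$ in the same way with the kernel $K(z-y)$.
\end{definition}

Thus $1/\cp_K(S)$ is the least variance of a weighted average of the noise over $S$. The next lemma applies to $\cp_K$ as well.

\begin{lemma}\label{L1}
The potential of an equilibrium measure of $S$ is at least $1/\cp_F(S)$ on $S$, with equality on its support. If a measure $\lambda$ has potential at most $p$ on its own support, then $\lambda(Z)\le p\cp_F(Z)$ for every $Z$. Capacity is subadditive.
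\end{lemma}

\begin{proof}
The first claim is the first-order condition for a minimum. The second follows from $\lambda(Z)^2/\cp_F(Z)\le\En_F(\lambda|_Z)\le p\lambda(Z)$. Applied to an equilibrium measure of a union, it gives the third.
\end{proof}

\begin{lemma}\label{L2}
Let $A$ be connected, $x\in A$, $R\ge2$ and $A\not\subset B(x,R)$. There is a probability measure $\lambda$ on $A\cap B(x,R)$ such that, for every nonincreasing $F\ge0$,
\begin{equation}\label{path}
\sup_zF\lambda(z)\le\frac8R\Big(F(0)+\int_0^RF\Big).
\end{equation}
In particular, $\cp(A)\ge c\,\omega(R)$.
\end{lemma}

\begin{proof}
For $1\le i\le\lfloor R/2\rfloor$ choose a site of $A$ whose distance from $x$ lies in $(2i-2,2i]$. Let $\lambda$ be uniform on these sites, of which there are at least $R/4$. A ball of radius $y$ contains at most $y+2$ of them. So the $j$-th closest to $z$ is at distance at least $j-2$ from $z$, and (\ref{path}) follows.
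\end{proof}

For a segment this order is exact: $\cp(I_D)\asymp\omega(D)$. Indeed, by the Cauchy--Schwarz inequality, a probability measure $\nu$ on $I_D$ satisfies $\nu\otimes\nu(|x-y|\le r)\ge c\min(r/D,1)$. Integration against $-dk(r)$ gives $\En_k(\nu)\ge c/\omega(D)$.

\begin{lemma}\label{L3}
Let $t$ be large, and let $r_t$ be the least $r$ with $k(r)=1/t$. Every connected set $S\ni z$ with $\cp(S)\ge t$ has a connected subset $A\ni z$ with
\[
r_t\le\diam A\le5\lceil t^2\rceil r_t,\qquad\cp(A)\ge t-k(0).
\]
\end{lemma}

\begin{proof}
Put $m=\lceil t^2\rceil$. If $S\subset B(z,2mr_t)$, take $A=S$ and note that $k(\diam S)\le1/t$. Otherwise let $A$ be a path in $S$ from $z$, stopped when it leaves this ball. It contains $m$ sites at mutual distances at least $r_t$. The uniform measure on them has energy at most $k(0)/m+1/t$.
\end{proof}

\section{Thresholding and clusters of the noise}\label{S4}

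Call $x$ \emph{black at level $\theta$} if $\varphi_x\ge\theta$, and \emph{white} otherwise. Let $\Cl_\theta(x)$ be the black cluster of $x$.

\begin{definition}
Let $q_R(\theta)$ be the supremum over $z$ of the probability that a black path joins $B(z,R)$ to the complement of $B(z,2R)$. The \emph{critical threshold} is
\[
\theta_*=\inf\{\theta:\ q_R(\theta)\to0\text{ as }R\to\infty\}.
\]
\end{definition}

This is the threshold used by \citet{MS}. Under \as{A3} it is finite (Lemma \ref{L6}). It equals the usual percolation threshold for independent noise, for the free field \citep{DGRS}, and for the fields of \citet{Mu22}.

\begin{theorem}\label{T1}
Assume \as{A1} and \as{A2}, and let $\theta>\theta_*$.
\begin{enumerate}
\item There is $c>0$ such that $P(\cp(\Cl_\theta(z))\ge t)\le e^{-ct}$ for all $z$ and all large $t$.
\item If $\int_0^\infty k=\infty$, then
\[
\limsup_{t\to\infty}\frac1t\log\sup_zP\big(\cp(\Cl_\theta(z))\ge t\big)\le-\frac{(\theta-\theta_*)^2}2 .
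\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Assume also \as{A3}, and let $\theta>\theta_*$.
\begin{enumerate}
\item If $\int_0^\infty k=\infty$, then
\begin{align}
&\lim_{t\to\infty}\frac1t\log P\big(\cp(\Cl_\theta(0))\ge t\big)=-\frac{(\theta-\theta_*)^2}2,\label{captail}\\
&\lim_{D\to\infty}\frac{\log P\big(\Cl_\theta(0)\not\subset B(0,D)\big)}{\cp(I_D)}=-\frac{(\theta-\theta_*)^2}2.\label{radtail}
\end{align}
Both limits also hold with $\cp_K$ in place of $\cp$.
\item If $\int_0^\infty k<\infty$, then $-\log P(\Cl_\theta(0)\not\subset B(0,D))\asymp D$.
\end{enumerate}
\end{theorem}

For the free field on $\Z^3$, $\cp_K$ is the capacity of simple random walk. So (\ref{captail}) identifies the subcritical rate in Theorem 1.3 of \citet{PS} in this dimension.

\begin{remark}
If $\sum_{x\in\Z^d}k(|x|)<\infty$, then $\cp(A)\asymp|A|$, and part 1 of Theorem \ref{T1} is the Aizenman--Newman bound on the cluster size. If $\int k=\infty$, then $\cp(I_D)=o(D)$, and (\ref{radtail}) shows that this bound is false.
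\end{remark}

\begin{remark}
The condition $\int k=\infty$ is necessary for part 2 of Theorem \ref{T1} to hold for every noise satisfying \as{A2}. Suppose that $\int k<\infty$. Take independent noise of variance $\sigma^2$ and $\theta=\theta_*+\sigma$. The segment $I_D$ has capacity at least $cD$ and is black with probability $p^{D+1}$, where $c,p>0$ do not depend on $\sigma$. The rate therefore stays bounded as $(\theta-\theta_*)^2/2=\sigma^2/2$ grows.
\end{remark}

\begin{remark}\label{Rstar}
The proofs of Theorem \ref{T1} and of the criterion in Lemma \ref{L6} use only that neighbours are at distance at most $2$. They therefore apply to planar paths that may make diagonal steps, with $q_R$ and $\theta_*$ defined accordingly. We call these \emph{$*$-paths}.
\end{remark}

\section{Object detection}\label{S5}

We return to planar images and make two assumptions.

\begin{itemize}
\item[\as{D1}] We have $d=2$, and \as{A3} holds with $k(r)=\sigma^2(1+r)^{-a}$, where $0<a\le1$ and $\sigma>0$. The covariance is invariant under the symmetries of $\Z^2$.
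\item[\as{D2}] The object is a union of lattice squares $x+[-w,w]^2$, with $x$ ranging over a connected set $\Gamma$ and with an integer $w\ge(\log\log N)^{2/a}$.
\end{itemize}

The noise level $\sigma$ and the set $\Gamma$ are arbitrary. Choose a false detection rate $\alpha(N)\to0$ with $\log(1/\alpha(N))=O(\log N)$, fix $\eps\in(0,1/10)$, and put
\[
t_N=2\log\big(N^2/\alpha(N)\big).
\]
We regard $k$ and $\theta_*$ as known.

\medskip\noindent\textbf{Algorithm 1 (Detection).}
\begin{itemize}
\item Step 1. Colour black the pixels with $Y_x\ge\theta_*+1-\eps$.
\item Step 2. Find the black clusters by depth-first search.
\item Step 3. Report an object if and only if some cluster has capacity at least $(1+3\eps)t_N$. An error of at most $1$ is allowed in computing capacities.
\end{itemize}

\begin{theorem}\label{T3}
Assume \as{D1}.
\begin{enumerate}
\item Under $H_0$, Algorithm 1 takes $O(N^2)$ operations on average. It can be run in $N^2(\log N)^{O(1)}$ operations on every input.
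\item For large $N$, its probability of false detection is at most $\alpha(N)$.
\item It detects with probability tending to $1$, uniformly over objects that satisfy \as{D2} and $\cp(O)\ge(1+4\eps)t_N$.
\item Let $O_N$ be any connected sets with $\cp(O_N)\le(1-\eps)t_N$. For any tests of level $\alpha(N)$, there are nonnegative images, at least $1$ on a translate of $O_N$ in the screen, that are detected with probability tending to $0$.
\end{enumerate}
\end{theorem}

Algorithm 1 keeps one bit per pixel and does not know the shape. By part 4, its constant cannot be improved by a test that sees all grey values and knows the shape. The images in part 4 have blurred edges; we make no optimality claim for images known to be black-and-white.

\section{Proofs}\label{S6}

\subsection*{Proof of Theorem \ref{T1}}

The only probabilistic tool needed, besides the union bound, is the following.

\begin{theorem}[\citealp{Bo,ST}]\label{T4}
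Let $\varphi$ be a finite-dimensional centred Gaussian vector, $G$ a Borel set with $P(\varphi\in G)\ge1/2$, and $h>0$. Outside an event of probability at most $e^{-h^2/2}$, we can write $\varphi=\psi+g$, where $\psi\in G$ and
\begin{equation}\label{iso}
\Big(\sum_x\nu(x)g_x\Big)^2\le h^2\Var\Big(\sum_x\nu(x)\varphi_x\Big)\quad\text{for all }\nu.
\end{equation}
\end{theorem}

To obtain this form, write $\varphi$ as a linear image of a standard Gaussian vector, apply the isoperimetric inequality to that vector, and use the Cauchy--Schwarz inequality.

We will work with an enlarged kernel that does not resolve distances below a scale $L$. For $\Lambda,L>0$ put
\begin{equation}\label{kappa}
\kappa=k+\beta,\qquad\beta(r)=\Lambda(1+r/L)^{-b-1}.
\end{equation}
Then $\kappa(\lambda r)\ge\lambda^{-b-1}\kappa(r)$ for $\lambda\ge1$, and $\int_0^\infty\beta\le\Lambda L$.

For sets of diameter $D$ we will take $L$ of order $s(D)$. With this choice, a path of diameter $nL\le D$ has $\kappa$-capacity at least $cn$, whatever the profile. This is why no rate of decay of $k$ is needed.

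\medskip\noindent Part I. We first show that, when $\int k=\infty$, the capacity of a connected set is insensitive to short distances. The statement is related in spirit to the solidification estimates of \citet{NS}.

\begin{lemma}\label{L4}
Suppose $\int_0^\infty k=\infty$. For $\eps\in(0,1)$ and $\Lambda>0$ there is $\delta>0$ with the following property. For every large $D$ there is $\rho\le D$ with $s(\rho)\ge\delta s(D)$ such that, for $L=\delta s(D)$,
\begin{equation}\label{spread}
\cp_\kappa(A)\ge(1-\eps)\cp_{k\wedge k(\rho)}(U)
\end{equation}
whenever $A$ is connected, $D\le\diam A\le2D$, and $U\subset\R^d$ is a finite set of points within distance $\rho$ of $A$.
\end{lemma}

Note that $k\wedge k(\rho)\le k\le\kappa$, and that $L$ and $\rho$ tend to infinity with $D$.

\begin{proof}
Fix $M\ge8$ and $\eta\in(0,1/2)$ with
\[
(1-4/M)^{-b-1}\le1+\eps/4,\qquad 8M4^{b+1}\eta\le\eps/4,
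\]
and put $\delta_1=\eta e^{-1/\eta}$. Consider
\[
u(r)=s(r)-rk(r)=\int_0^r\big(k(y)-k(r)\big)\,dy .
\]
This function is continuous and nondecreasing, with $u(0)=0$ and $du=-r\,dk$.

If $u(D)\le\eta s(D)$, put $r_0=D$. Otherwise choose $r_0<D$ with $u(r_0)=\delta_1s(D)$. In both cases $s(r_0)\ge\delta_1s(D)$. Put $\rho=r_0/M$, so that $s(\rho)\ge\delta_1s(D)/M$ by concavity.

By (\ref{klow}), for $y\ge r_0$,
\[
\beta(y)\le\Lambda\big(L/s(r_0)\big)^{b+1}\omega(y)^{-b-1}\le C\Lambda(\delta/\delta_1)^{b+1}k(y).
\]
We can therefore fix $\delta\le\delta_1/M$ so small that, for large $D$,
\begin{equation}\label{small}
\beta\le\eps k/4\ \text{ on }[r_0,\infty),\qquad k(0)+\Lambda+\Lambda L\le\delta_1s(D).
\end{equation}

Let $\nu$ be a probability measure on $U$. Put $m(r)=\nu\otimes\nu(|x-y|\le r)$ and
\[
E=\En_{k\wedge k(r_0)}(\nu)=\int_{r_0}^\infty m(r)\,(-dk(r)).
\]
We claim that some $r\in[r_0,D]$ satisfies
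\begin{equation}\label{scale}
m(r)\,\frac{u(r)+\delta_1s(D)}r\le4^{b+1}\eta E .
\end{equation}
If $u(D)\le\eta s(D)$, then $k(D)\ge s(D)/(2D)$. Since $\diam U\le4D$, we have $E\ge4^{-b}k(D)$, and $r=D$ works. Otherwise
\[
E\ge\int_{r_0}^D\frac{m(r)u(r)}r\,\frac{du(r)}{u(r)},\qquad\int_{r_0}^D\frac{du}u>\frac1\eta .
\]
So some $r\in[r_0,D]$ has $m(r)u(r)/r\le\eta E$. As $u(r)\ge\delta_1s(D)$, this proves (\ref{scale}).

For $x\in U$, let $\lambda_x$ be the measure of Lemma \ref{L2} with radius $R=r/M$, centred at a site of $A$ within distance $\rho$ of $x$. It is supported within distance $2r/M$ of $x$. Put $\nu'=\sum_x\nu(x)\lambda_x$, a probability measure on $A$.

If $|x-y|>r$, the mutual $\kappa$-energy of $\lambda_x$ and $\lambda_y$ is at most
\[
\kappa\big((1-4/M)|x-y|\big)\le(1+\eps/4)^2\,k(|x-y|).
\]
For the other pairs, write $\kappa\le k(r)+F$ with $F=(k-k(r))_++\beta$. By (\ref{path}) and (\ref{small}), the mutual energy is at most
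\[
k(r)+\frac{8M}r\big(u(r)+\delta_1s(D)\big).
\]
Summing over pairs and using (\ref{scale}), we get
\[
\En_\kappa(\nu')\le(1+\eps/4)^2\,\En_{k\wedge k(r)}(\nu)+\eps E/4\le(1+\eps)E .
\]
Since $E\le\En_{k\wedge k(\rho)}(\nu)$ and $\nu$ was arbitrary, (\ref{spread}) follows.
\end{proof}

\noindent Part II. The next lemma is the main step. It says that typically almost all the capacity of a connected set lies close to its white sites, for all such sets at once.

\begin{lemma}\label{L5}
Let $\eps\in(0,1)$, $\Lambda\ge k(0)$ and $\Lambda'>0$. There are $q_*,n_*,c>0$ with the following property. Suppose that
\[
L\ge2,\qquad s(D)\le\Lambda'L,\qquad D/L\ge n_*,\qquad q_L(v)\le q_* .
\]
Fix $z\in\Z^d$. With probability at least $1-\exp(-(D/L)^c)$, every connected $A\ni z$ with $D\le\diam A\le2D$ has a subset $A_0$ such that
\begin{enumerate}
\item $\cp_\kappa(A_0)\ge(1-\eps)\cp_\kappa(A)$;
\item each site of $A_0$ is within distance $4L$ of a site of $A$ where $\varphi<v+\eps$.
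\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $L,D,v,z$ or $n_1$. Let $n_0=1$, let $n_1$ be large, and put $n_{j+1}=n_j^{8b+12}$ for $j\ge1$.

Given a colouring, define sets $Z_j$ of \emph{$j$-bad} sites as follows. A site $x$ belongs to $Z_0$ if a black path joins it to the complement of $B(x,3L)$. It belongs to $Z_{j+1}$ if
\[
\cp_\kappa\big(Z_j\cap B(x,n_{j+1}^2L)\big)>\sqrt{n_{j+1}} .
\]
The event $\{x\in Z_j\}$ is increasing in the set of black sites. It depends only on the colours in $B(x,4n_j^2L)$.

\smallskip\emph{Step 1: bad sites are rare.} Put $v_j=v+\eps(1-2^{-j})$. Let $p_j$ be the supremum over $y$ of the probability that $Z_j$ meets $B(y,L)$ at level $v_j$. Then $p_0\le q_L(v)\le q_*$. We prove by induction that
\begin{equation}\label{rare}
p_j\le\exp\big(-n_j^{1/4}/2\big),\qquad j\ge1 .
\end{equation}

Fix $j\ge0$ and $y$, and write $n=n_{j+1}$ and $B'=B(y,2n^2L)$. Let $G$ be the set of fields for which $Z_j$ misses $B'$ at level $v_j$. Its complement has probability at most $Cn^{2d}p_j$. This is at most $1/2$: for $j\ge1$ by (\ref{rare}) if $n_1$ is large, and for $j=0$ if $q_*$ is chosen small after $n_1$.

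Apply Theorem \ref{T4} with $h=n^{1/8}$ on a sufficiently large finite box. Suppose that $\varphi=\psi+g$ as in that theorem, and put $S=\{x:g_x>\eps2^{-j-1}\}$. The covariance of the noise is at most $C\kappa$. Hence (\ref{iso}), applied to an equilibrium measure of $S$, gives
\[
\cp_\kappa(S)\le C\,4^j\eps^{-2}n^{1/4}.
\]

Let $Z$ be the set of sites of $B'$ that are $j$-bad for $\varphi$ at level $v_{j+1}$. Each of them is within distance $4n_j^2L$ of $S$, since otherwise it would be $j$-bad for $\psi$ at level $v_j$. Moreover,
\[
\kappa(r)\le Cn_j^{2b+2}\,\kappa(r+8n_j^2L)\qquad\text{for all }r\ge0 .
\]
For $r\ge L$ this follows from the regularity of $\kappa$. For $r<L$ we also use $\kappa(0)\le2\Lambda\le2^{b+2}\kappa(L)$. So moving a measure from $Z$ to the nearest sites of $S$ multiplies its energy by at most $Cn_j^{2b+2}$. Therefore
\[
\cp_\kappa(Z)\le C\,n_j^{2b+2}\,4^j\eps^{-2}n^{1/4}\le\sqrt n,
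\]
for all $j$, if $n_1$ is large. Thus $Z_{j+1}$ misses $B(y,L)$ at level $v_{j+1}$. This proves (\ref{rare}) for $j+1$.

\smallskip\emph{Step 2: bad sites can be removed.} From now on all colours are taken at level $v+\eps$, which can only shrink the sets $Z_j$. Let $A$ be as in the lemma, and suppose that $n=n_{j+1}$ satisfies $nL\le D/3$. We claim that, for every colouring,
\begin{equation}\label{remove}
\cp_\kappa(A\setminus Z_j)\ge\big(1-C/\sqrt n\big)\cp_\kappa(A\setminus Z_{j+1}).
\end{equation}
We may assume that $A\setminus Z_{j+1}$ is not empty. Let $\nu$ be its $\kappa$-equilibrium measure and $E$ the energy of $\nu$. For $x$ in the support of $\nu$ we define a probability measure $\lambda_x$ on $A\setminus Z_j$.

If $x\notin Z_j$, let $\lambda_x$ be the unit mass at $x$. If $x\in Z_j$, take the measure $\lambda$ of Lemma \ref{L2} on $A\cap B(x,nL)$. Since $s(nL)\le\Lambda'L$, its $\kappa$-potential is everywhere at most $C_1/n$, where $C_1=8(3\Lambda+\Lambda')$. Since $x\notin Z_{j+1}$, Lemma \ref{L1} gives $\lambda(Z_j)\le C_1/\sqrt n\le1/2$. Let $\lambda_x$ be $\lambda$ conditioned on the complement of $Z_j$. Its potential is at most $2C_1/n$.

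We bound the energy of $\sum_x\nu(x)\lambda_x$ by considering three kinds of pairs $(x,y)$. If neither site is in $Z_j$, their term is unchanged. If $|x-y|>n^2L$, it grows by a factor of at most $(1-2/n)^{-b-1}$. Each remaining pair has mutual energy at most $2C_1/n$. By Lemma \ref{L1}, the total weight of the remaining pairs is at most
\[
2\sum_y\nu(y)\,\nu\big(Z_j\cap B(y,n^2L)\big)\le2\sqrt n\,E .
\]
So the new energy is at most $\big((1-2/n)^{-b-1}+4C_1/\sqrt n\big)E$, which proves (\ref{remove}).

\smallskip\emph{Step 3: conclusion.} Take $n_*\ge3n_1$, and let $J\ge1$ be the largest index with $n_JL\le D/3$. Then $n_J^{8b+12}>D/(3L)$. By (\ref{rare}), $Z_J$ meets $B(z,2D)$ with probability at most
\[
C(D/L)^d\exp\big(-n_J^{1/4}/2\big)\le\exp\big(-(D/L)^c\big),
\]
provided that $n_*$ is large. Outside this event $A\setminus Z_J=A$. Put $A_0=A\setminus Z_0$. Multiplying the inequalities (\ref{remove}) for $j<J$ gives claim 1, because $\sum_{j\ge1}n_j^{-1/2}$ is small when $n_1$ is large.

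For $x\in A_0$, follow a path in $A$ from $x$ until it leaves $B(x,3L)$. This path stays within distance $4L$ of $x$, and it is not entirely black. This is claim 2.
\end{proof}

\noindent Part III. We finish the proof of Theorem \ref{T1}. Fix $v>\theta_*$ and $\eps\in(0,1)$ with $v+\eps<\theta$. We first choose $\Lambda\ge k(0)$ so that, for every $L\ge2$,
\begin{equation}\label{cov}
\Cov(\varphi_{x'},\varphi_{y'})\le(1+\eps)\,\kappa(|x-y|)\quad\text{if }|x'-x|,\,|y'-y|\le4L .
\end{equation}
By \as{A1} and \as{A2}, there is $M$ such that this holds for $|x-y|\ge ML$, even with $k$ in place of $\kappa$. For the other pairs it suffices that $\Lambda(1+M)^{-b-1}$ exceed all the variances.

Next we choose $L$ for sets with diameter in $[D,2D]$.
\begin{itemize}
\item If $\int k<\infty$, take $\Lambda'=1$ and a constant $L\ge\max(2,\int k)$ with $q_L(v)\le q_*$. Since $k(r)\ge k(1)(1+r)^{-b}$, we have $\kappa\le k/\gamma$ for some constant $\gamma>0$.
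\item If $\int k=\infty$, take $\delta$ from Lemma \ref{L4}, $\Lambda'=1/\delta$, $L=\delta s(D)$ and $\gamma=1-\eps$. Then $L\to\infty$, so $q_L(v)\le q_*$ for large $D$.
\end{itemize}
In both cases, for large $D$, Lemma \ref{L5} applies, $D/L\ge c\,\omega(D)$, and
\begin{equation}\label{gam}
\cp_\kappa(A)\ge\gamma\cp(A)\quad\text{for connected $A$ with }D\le\diam A\le2D .
\end{equation}

Fix $z$. Let $G$ be the set of fields that satisfy the conclusion of Lemma \ref{L5} for all $D=2^ir_t$ with $1\le2^i\le5\lceil t^2\rceil$. There are $O(\log t)$ such scales, and each has $\omega(D)\ge ct^{1/(b+1)}$ by (\ref{klow}). So $P(\varphi\in G)\ge1/2$ for large $t$, uniformly in $z$.

Apply Theorem \ref{T4} on a sufficiently large box. Suppose that $\varphi=\psi+g$ as in that theorem and that $\cp(\Cl_\theta(z))\ge t$. Take $A\subset\Cl_\theta(z)$ from Lemma \ref{L3}, and let $A_0$ be the subset that Lemma \ref{L5} provides for $\psi$. By (\ref{gam}), for large $t$,
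\[
\cp_\kappa(A_0)\ge(1-\eps)^2\gamma t .
\]
Each $x\in A_0$ is within distance $4L$ of a site $x'\in A$ with $\psi_{x'}<v+\eps$. Since $\varphi_{x'}\ge\theta$, we have $g_{x'}>\theta-v-\eps$. Apply (\ref{iso}) to the image of a $\kappa$-equilibrium measure of $A_0$ under $x\mapsto x'$. By (\ref{cov}),
\[
(\theta-v-\eps)^2\le\frac{(1+\eps)h^2}{(1-\eps)^2\gamma t}.
\]
For every $h$ violating this inequality, the event $\{\cp(\Cl_\theta(z))\ge t\}$ therefore lies in the exceptional event of Theorem \ref{T4}. Hence
\[
P\big(\cp(\Cl_\theta(z))\ge t\big)\le\exp\Big(-\frac{(1-\eps)^2\gamma}{1+\eps}\cdot\frac{(\theta-v-\eps)^2}2\,t\Big).
\]
This proves part 1. If $\int k=\infty$, then $\gamma=1-\eps$, and part 2 follows as $\eps\downarrow0$ and $v\downarrow\theta_*$. \qed

\subsection*{Proof of Theorem \ref{T2}}

We use three standard facts about the Gaussian field in \as{A3}.

First, increasing events are positively correlated, because $K\ge0$ \citep{Pi}.

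Second, let $\nu$ be a $K$-equilibrium measure of a finite set $U$. Put $X=\cp_K(U)\sum_y\nu(y)\varphi_y$ and $g^U_x=\Cov(\varphi_x,X)$. Then $\Var X=\cp_K(U)$ and $g^U\ge0$, and Lemma \ref{L1} gives $g^U\ge1$ on $U$. The law of $\varphi+\tau g^U$ has density $\exp(\tau X-\tau^2\Var X/2)$ with respect to that of $\varphi$. By the Neyman--Pearson lemma, for $\tau\ge0$ and any Borel set $H$,
\begin{equation}\label{NP}
P(\varphi\in H)\ge\Phi\Big(\Phi^{-1}\big(P(\varphi+\tau g^U\in H)\big)-\tau\sqrt{\cp_K(U)}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Third, put $\varphi^\tau=\tau\varphi+\sqrt{1-\tau^2}\,\varphi'$, with $\varphi'$ an independent copy. For smooth Lipschitz functions of finitely many sites \citep[see][]{Ch},
\begin{equation}\label{interp}
\Cov(f_1,f_2)=\int_0^1\sum_{x,y}K(x-y)\,\mathbb{E}\big[\partial_xf_1(\varphi)\,\partial_yf_2(\varphi^\tau)\big]\,d\tau .
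\end{equation}
We apply this to \emph{crossing levels}. The crossing level $T$ of an annulus or rectangle is the highest level at which it has a black crossing. It is nondecreasing in $\varphi$, and $T(\varphi+h)=T(\varphi)+h$ for constants $h$. Mollification preserves these properties and changes $T$ uniformly by as little as we like. So we may compute as if $T$ were smooth, with $\partial_xT\ge0$ and $\sum_x\partial_xT=1$.

The next lemma is the sprinkled renormalization of \citet{RS}, run with the decoupling inequality of \citet{Mu23}.

\begin{lemma}\label{L6}
Assume \as{A3}. For every $\eps>0$ there are $c_0,L_0>0$ such that, for any $v$, the bound $q_L(v)\le c_0$ for one $L\ge L_0$ implies $q_R(v+\eps)\to0$. Consequently, $\theta_*$ is finite, and $\liminf_Rq_R(v)>0$ for every $v<\theta_*$.
\end{lemma}

\begin{proof}
A path crossing an annulus of scale $10L$ crosses two annuli of scale $L$ that are at distance at least $L$ from each other. These can be chosen from a family of bounded size. Let $T_1,T_2$ be their crossing levels. Let $\chi$ increase smoothly from $0$ at $v$ to $1$ at $v+\eta$, with $\chi'\le2/\eta$. Formula (\ref{interp}) for $\chi(T_1)$ and $\chi(T_2)$ gives
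\[
q_{10L}(v+\eta)\le C_2\big(q_L(v)^2+k(L)/\eta^2\big).
\]
Iterate this with $\eta_j=\eps(j+1)^{-5/4}/5$, $j\ge0$, whose sum is less than $\eps$. The error at step $j$ is at most $C\eps^{-2}(j+\log L)^{-1/2}$. With $c_0=1/(2C_2)$ and $L_0$ large, the probabilities stay at most $c_0$ and tend to zero. Intermediate scales are covered by the bound $q_R\le Cq_{L'}$ for $10L'\le R\le100L'$.

The last claim follows at once. Also $q_{L_0}(v)\to0$ as $v\to\infty$, so $\theta_*<\infty$. Now apply the criterion to $*$-paths of $-\varphi$ in a coordinate plane. At a sufficiently low level, white $*$-crossings of planar annuli have probability tending to zero. By planar duality, black crossings then have probability tending to one. So $\theta_*>-\infty$.
\end{proof}

If $\int k<\infty$, the upper bound on the probability in part 2 follows from Theorem \ref{T1} and Lemma \ref{L2}. For the lower bound, the segment $I_{D+1}$ is black with probability at least $P(\varphi_0\ge\theta)^{D+2}$.

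From now on $\int k=\infty$. Fix $\eps\in(0,1)$, and apply Lemma \ref{L4} with $\Lambda=2\max(k(0),K(0))$. Since $L,\rho\to\infty$, for large $D$ and all $x\in\Z^d$, $r\ge0$ we have
\begin{align}
&(1-\eps)\big(k(|x|)\wedge k(\rho)\big)\le K(x)\le(1+\eps)\kappa(|x|),\label{sand}\\
&k\big((r-1)_+\big)\le(1+\eps)\kappa(r).\label{shift}
\end{align}
As $\eps$ is arbitrary, (\ref{spread}) and (\ref{sand}) show that
\begin{equation}\label{equiv}
\cp_K(A)/\cp(A)\to1\quad\text{uniformly over connected $A$ as }\diam A\to\infty .
\end{equation}
So it suffices to prove the theorem for $\cp$.

Let $H_D$ be the event $\{\Cl_\theta(0)\not\subset B(0,D)\}$. On $H_D$ the cluster contains sites $y_0,\dots,y_D$ with $|y_i|\in(i-1,i]$. They satisfy $|y_i-y_j|\ge(|i-j|-1)_+$. By (\ref{shift}) and (\ref{spread}),
\begin{equation}\label{arm}
\cp(\Cl_\theta(0))\ge\frac{\cp_\kappa(I_D)}{1+\eps}\ge\frac{1-\eps}{1+\eps}\cp(I_D)\quad\text{on }H_D .
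\end{equation}
With Theorem \ref{T1}, this gives the upper bound in (\ref{radtail}).

For the lower bound we raise the field in a tube, as in \citet{GRS} and \citet{MS}. Fix $v<\theta_*$ and put $\ell=\rho/10$. By Lemma \ref{L6} and stationarity, there is a site $y$ with $\ell<|y|\le4\ell$ that is joined to $0$ in $\{\varphi\ge v\}\cap B(0,4\ell)$ with probability at least $c\ell^{-2d}$. Let $p$ be the probability that all translates of this event by $jy$, $0\le j\le D/|y|$, occur. By positive correlation,
\[
\log\frac1p\le C\,\frac D\rho\log\rho\le\frac C\delta\,\frac{\log\rho}{\omega(\rho)}\,\omega(D)=o\big(\cp(I_D)\big).
\]
Here we used $s(\rho)\ge\delta s(D)$ and $\omega(\rho)\ge c(\log\rho)^3$.

Let $U$ be the set of sites within distance $\rho/2$ of the segment from $0$ to $Dy/|y|$. On the event above, a path in $U\cap\{\varphi\ge v\}$ starts at $0$ and leaves $B(0,D)$. Hence $\varphi+(\theta-v)g^U$ satisfies $H_D$ with probability at least $p$. A rotation takes $U$ to a set within distance $\rho$ of $I_D$. So (\ref{sand}) and (\ref{spread}) give $\cp_K(U)\le(1-\eps)^{-2}\cp(I_D)$. By (\ref{NP}),
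\[
\liminf_{D\to\infty}\frac{\log P(H_D)}{\cp(I_D)}\ge-\frac{(\theta-v)^2}{2(1-\eps)^2}.
\]
Letting $\eps\downarrow0$ and $v\uparrow\theta_*$ proves (\ref{radtail}).

Finally, given $t$, take the least $D$ with $\frac{1-\eps}{1+\eps}\cp(I_D)\ge t$. By subadditivity, $\cp(I_D)\le\frac{1+\eps}{1-\eps}t+1/k(0)$. Then (\ref{arm}) and (\ref{radtail}) give the lower bound in (\ref{captail}). The upper bound is Theorem \ref{T1}. \qed

\subsection*{Proof of Theorem \ref{T3}}

\noindent Part I. We start with false detections. Put $\theta=\theta_*+1-\eps$. Under $H_0$, every black cluster of the image lies in some $\Cl_\theta(x)$. Since $(1-\eps)^2(1+3\eps)>1$, Theorem \ref{T1} bounds the probability of false detection by $N^2e^{-t_N/2}=\alpha(N)$ for large $N$.

Steps 1 and 2 take $O(N^2)$ operations. The kernel $(1+|x|)^{-a}$ is a mixture of the positive definite kernels $e^{-\lambda|x|}$. So the capacity of a cluster is given by a convex quadratic program, which can be solved to the required accuracy in time polynomial in the size of the cluster.

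The uniform measure shows that $\cp(A)\ge c|A|^{a/2}$. By Theorem \ref{T1}, all moments of $|\Cl_\theta(0)|$ are therefore finite, and Step 3 has expected cost $O(N^2)$ under $H_0$. The same inequality shows that a cluster with more than $Ct_N^{2/a}$ pixels can be reported without further computation. This gives the worst-case bound.

\medskip\noindent Part II. For the power we need to know that white paths are short below $\theta_*$. Let $H(m,n)$ be the event of a black horizontal crossing of $[-m,m]\times[-n,n]$. By Theorem 1 of \citet{KT}, there is an increasing homeomorphism $\Psi$ of $[0,1]$ such that
\begin{equation}\label{RSW}
P\big(H(7n,n)\big)\ge\Psi\big(P(H(n,7n))\big)\quad\text{for all }n\ge1 .
\end{equation}
Their theorem holds for every positively associated bond percolation invariant under the symmetries of $\Z^2$. We apply it to the edges whose two ends are black.

\begin{lemma}\label{L7}
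Assume \as{D1} and let $v<\theta_*$. For large $R$, a $*$-path in $\{\varphi<v\}$ joins $0$ to the complement of $B(0,R)$ with probability at most $e^{-c\omega(R)}$.
\end{lemma}

\begin{proof}
We show that a crossing level concentrates, following \citet{MRV}, and we average over translations in the manner of \citet{BKS}.

Fix $v<v_1<v_2<\theta_*$. At every level $q_{5n}\le4P(H(n,7n))$. By Lemma \ref{L6} and (\ref{RSW}), $P(H(7n,n))\ge c$ at level $v_2$ for large $n$.

Let $f$ be the average, over lattice points $z\in[-n,n]^2$, of the horizontal crossing levels of $z+[-2n,2n]\times[-4n,4n]$. Then $P(f\ge v_2)\ge c$. We have $\partial_xf\ge0$ and $\sum_x\partial_xf=1$, and stationarity gives $\mathbb{E}\,\partial_xf\le n^{-2}$.

In formula (\ref{interp}) for $\Var f$, the pairs with $|x-y|>r$ contribute at most $Ck(r)$. For the other pairs we use Gaussian hypercontractivity \citep[see][]{Ch}:
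\[
\mathbb{E}\big[\partial_xf(\varphi)\,\partial_yf(\varphi^\tau)\big]\le\|\partial_xf\|_{1+\tau}\|\partial_yf\|_{1+\tau}.
\]
Since $0\le\partial_xf\le1$, we have $\|\partial_xf\|_{1+\tau}^2\le n^{-2(1-\tau)/(1+\tau)}\,\mathbb{E}\,\partial_xf$. Hence
\[
\Var f\le Ck(r)+Cr^2\int_0^1n^{-2(1-\tau)/(1+\tau)}\,d\tau .
\]
Letting $n\to\infty$ and then $r\to\infty$, we find that $\Var f\to0$. So $P(f\ge v_1)\to1$.

If $f\ge v_1$, one of the rectangles is crossed at level $v_1$, which implies $H(n,7n)$. By (\ref{RSW}), $P(H(7n,n))\to1$ at level $v_1$. Four such crossings form a circuit in $[-7n,7n]^2\setminus(-5n,5n)^2$. For $n=\lceil R/5\rceil$ and large $R$, this circuit blocks all white $*$-paths from $B(0,R)$ to the complement of $B(0,2R)$. Thus the critical threshold for $*$-paths of $-\varphi$ is at most $-v_1<-v$. Now apply Theorem \ref{T1}, Remark \ref{Rstar} and Lemma \ref{L2}.
\end{proof}

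Write $t=t_N\asymp\log N$. By enlarging $\Gamma$ without changing $O$, we may assume that $w=\lceil(\log\log N)^{2/a}\rceil$. Then $\omega(w)/\log t\to\infty$.

Under \as{D1}, the inequality $s(\rho)\ge\delta s(D)$ forces $\rho\ge D^c$. Also, a set of capacity at least $t$ has diameter at least $ct^{1/a}$. Lemma \ref{L4} therefore has the following consequence: if $\cp(U)\ge t$ and every site of $U$ is within distance $2w$ of a finite connected set $A$, then
\begin{equation}\label{thick}
\cp(A)\ge(1-o(1))\cp(U),
\end{equation}
uniformly in $A$ and $U$. Apply this with $A=\Gamma$ and $U=O$, and then use Lemma \ref{L3}. We obtain a connected $\Gamma'\subset\Gamma$ of diameter at most $t^C$ with $\cp(\Gamma')\ge(1+4\eps-o(1))t$.

Put $Q_x=x+[-w,w]^2$. Consider the squares $Q_x$ for $x\in\Gamma'$, and the rectangles $Q_x\cup Q_y$ for neighbours $x,y\in\Gamma'$. By planar duality and Lemma \ref{L7}, all of them are crossed in both directions by $\{\varphi\ge\theta_*-\eps\}$ with probability at least $1-t^Ce^{-c\omega(w)}\to1$.

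The two crossings of a square meet, and the long crossing of $Q_x\cup Q_y$ meets the transversal crossings of both squares. These crossings therefore form a connected set $A\subset O$ that meets every $Q_x$, $x\in\Gamma'$. On $A$ we have $Y\ge\theta$. By (\ref{thick}) with $U=\Gamma'$, $\cp(A)\ge(1+3\eps)t+1$ for large $N$. So the object is detected.

\medskip\noindent Part III. It remains to prove the lower bound. Write $\alpha=\alpha(N)$ and $V=\cp_K(O_N)$. By (\ref{equiv}), $V\le(1-\eps/2)t_N$ for large $N$. By Lemma \ref{L2}, $\diam O_N\le(\log N)^C$. So the screen contains $m\ge cN^{2-\eps/2}$ translates $U_1,\dots,U_m$ of $O_N$ at mutual distances at least $N^{\eps/4}$.

Let $P_i$ be the law of the data when $Im=g^{U_i}$. This image is nonnegative, and at least $1$ on $U_i$. The likelihood ratio of $P_i$ against the blank image is $e^{X_i-V/2}$, where $X_i$ is the statistic $X$ defined before (\ref{NP}) for $U_i$, evaluated at the data. The uniform mixture of the $P_i$ has likelihood ratio
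\[
W=\frac1m\sum_{j=1}^me^{X_j-V/2}.
\]
Under $P_i$, the variable $X_i$ is normal with mean and variance $V$. So, with probability tending to one, the term $j=i$ contributes at most
\[
(N^2/\alpha)^{1-\eps/3}/m\le\alpha^{-1+\eps/3}.
\]
For $j\ne i$, we have $\Cov(X_i,X_j)\le CV^2N^{-a\eps/4}\to0$. Hence $e^{X_j-V/2}$ has $P_i$-mean $e^{\Cov(X_i,X_j)}\le2$. By Markov's inequality, $W\le2\alpha^{-1+\eps/3}$ with $P_i$-probability tending to one, uniformly in $i$.

The average power of a test of level $\alpha$ over $P_1,\dots,P_m$ is therefore at most $2\alpha^{\eps/3}+o(1)$, which tends to zero. This completes the proof of Theorem \ref{T3}. \qed

\end{document}
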